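# Optimal Min-Hash Budgets for Detecting Overlaps between Noisy Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-hash comparisons are a standard filter for overlaps between long DNA reads. Kamath, Baharav and Shomorony reduced their number by fitting a rank-one model to the collision matrix and eliminating reads with a bandit algorithm. We ask how far this number can be reduced when the collisions come from actual strings: $n$ reads of length $L$ from a memoryless source, with a constant substitution rate.

For sketches polynomially shorter than the square root of the number of distinct $k$-mers in a read, the optimal budget is $nL^{s+o(1)}$. We determine $s$ as a function of the sketch length, with a converse against every adaptive algorithm. When unrelated reads have vanishing Jaccard similarity, spectral estimation cannot improve an exponent below $1/2$ attained by plain collision counting. On skewed sources it is polynomially suboptimal, while counting only the collisions on $k$-mers of one composition is optimal. Some restriction on sketch length is necessary: for uniform letters and nearly linear sketches, polylogarithmically many comparisons per read suffice.

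## 1 Introduction

Before two long reads are aligned, most pipelines check cheaply whether they are likely to overlap. MHAP [2] does so with min-hashes. Let $\Gamma_i$ be the set of $k$-mers of read $S_i$, let $h_1,\dots,h_m$ be random hash functions, and put
$$x_{i,j}=\arg\min_{x\in\Gamma_i}h_j(x),\qquad Y_{i,j}=\mathbb 1\{x_{i,j}=x_{0,j}\}.$$
The list $(x_{i,j})_{j\le m}$ is the *sketch* of $S_i$. The overlap of $S_i$ with a reference read $S_0$ is scored by the average of row $i$ of $Y$.

Frequent $k$-mers cause collisions between unrelated reads, so the columns of $Y$ differ in quality. Baharav et al. [3] described this by the model $Y_{i,j}\sim\mathrm{Ber}(p_i)\vee\mathrm{Ber}(q_j)$ and estimated the $p_i$ spectrally. Kamath, Baharav and Shomorony [1] proved entrywise confidence bounds in that model and combined them with Sequential Halving. On *E. coli* reads, this roughly halved the *budget*, the number of entries of $Y$ examined.

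The rank-one model cannot say how much more is possible, because it takes $p_i$ and $q_j$ as given. In reads, the two are tied together through $k$. Longer $k$-mers collide less often by chance, but they also survive sequencing errors less often. Moreover, the entries of a row are dependent, since they are all computed from one string. We therefore keep the observations and the cost measure of [1], and derive the law of $Y$ from the reads.

**Main contributions:** We study budgets $T=nL^s$ for finding the one read that overlaps the reference.

1. Spectral estimation, with or without Sequential Halving, does not improve the exponent of row averages (Theorem 1).
2. We find the optimal exponent among all algorithms that adapt by eliminating reads, as that of [1] does. For short sketches, we find the exact trade-off between sketch length and budget among all adaptive algorithms (Theorem 2).
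3. Outside a degenerate case, the optimum is strictly below the spectral exponent, even after $k$ is tuned for each method (Corollary 1).
4. With nearly linear sketches, adaptivity over hash functions reduces the cost per read from polynomial to polylogarithmic for uniform letters (Theorem 3).

For example, take 80% AT content and 75% identity between overlapping reads. The spectral approach needs $s\ge0.363$. The optimal elimination exponent is $0.301$, and selecting among $L^{0.34}$ hash functions gives $0.242$.

**Related work:** The closest information-theoretic study is by Shomorony and Kamath [4]. They treat general sketches of uniform binary reads with error rate zero or $O(1/\log L)$, and their lower bound does not grow with $L$. Memoryless read models are used in [5, 6], where the reads are observed in full. Worst-case summaries of set intersections are studied in [7].

Discounting frequent $k$-mers is established practice, for instance through tf-idf weights [8, 9]. McCauley, Mikkelsen and Pagh [10] exploit skew in search structures for sets with independent elements. Exponents defined by a tilted distribution, as in (6) below, also appear in local alignment statistics [11] and in bucketing codes [12]. Our contribution is the exact exponent for min-hashes of strings, and in particular the converses.

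We use Poisson approximation for word occurrences [13, 14, 15] and a change of measure standard for bandits [16]. Theorem 3 borrows letter-by-letter extension from interactive sequencing by hybridization [17].

**Outline of manuscript:** Section 2 defines the model. Section 3 treats spectral estimators, and Section 4 gives the optimal budgets. Section 5 evaluates two examples. The remaining proofs are in the appendices.

## 2 Read Models

Fix a finite alphabet $\Sigma$ with at least two letters, and a distribution $P$ on $\Sigma^2$ with positive entries and both marginals equal to $\pi$. It describes two noisy readings of one base. Logarithms are natural, $H$ is the entropy of $\pi$, and $D$ denotes relative entropy.

Fix $\theta\in(0,1]$, and let $I$ be uniform on $\{1,\dots,n\}$. The reads $S_0,\dots,S_n$ have length $L$. The last $\lceil\theta L\rceil$ letters of $S_0$ and the first $\lceil\theta L\rceil$ letters of $S_I$ form independent pairs with law $P$. All other letters are independent with law $\pi$. The task is to find $I$, which is the top-1 case of the problem in [1].

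We let $L\to\infty$ with $L\le n\le L^{O(1)}$. Except in Theorem 3, we take $k=\lceil\kappa\log L\rceil$ for a constant $\kappa>0$. The hash values $h_j(x)$ are independent and uniform on $[0,1]$. An algorithm *succeeds* if it outputs $I$ with probability tending to 1, and *fails* if this probability tends to 0.

We consider two classes of algorithms. Both may be randomised and may know $P$ and $\theta$.

**Adaptive algorithms:** An adaptive algorithm with sketch length $m$ is given $h_1,\dots,h_m$ and the sketch of $S_0$. It examines at most $T$ entries of $Y$, each chosen in light of the earlier ones.

**Elimination algorithms:** An elimination algorithm has an unlimited supply of hash functions and starts with $\mathcal I_0=\{1,\dots,n\}$. At step $j$ it chooses a nonempty set $\mathcal I_j\subseteq\mathcal I_{j-1}$. It then receives $h_j$, $x_{0,j}$ and the entries $Y_{i,j}$ for $i\in\mathcal I_j$. It must satisfy $\sum_j|\mathcal I_j|\le T$ and output a member of its last set. MHAP, the estimator of [3] and Algorithm 2 of [1] all have this form.

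**Exponents of a $k$-mer type:** The *type* of a $k$-mer is its empirical letter distribution. For a distribution $\tau$ on $\Sigma$, define
$$\alpha(\tau)=\kappa\sum_b\tau_b\log\frac{\pi_b}{P_{bb}},\qquad \beta(\tau)=\kappa\sum_b\tau_b\log\frac1{\pi_b}-1 .$$
A $k$-mer of type $\tau$ in the overlap is read identically in both reads with probability about $L^{-\alpha}$. Its expected number of occurrences in an unrelated read is about $L^{-\beta}$.

Let $\mathcal R=\{\tau:\beta(\tau)\ge0\}$. We assume $\mathcal R\ne\emptyset$, since otherwise every read contains every $k$-mer with high probability. A read has $L^{\nu+o(1)}$ distinct $k$-mers, where
$$\nu=1-\min_\tau\big[\kappa D(\tau\|\pi)+\max\{0,-\beta(\tau)\}\big].$$
Taking $\tau=\pi$ shows that $\nu>0$, and that $\nu=1$ when $\kappa\ge1/H$. Finally, set
$$g(\tau)=\kappa D(\tau\|\pi)+\nu-1,\qquad f(\tau)=\max\{\alpha(\tau),\,2\alpha(\tau)-\beta(\tau)\}.$$
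For $\tau\in\mathcal R$, roughly a fraction $L^{-g}$ of the reference sketch has type $\tau$. It takes about $L^{f}$ such entries to detect an excess collision rate $L^{-\alpha}$ above a background rate $L^{-\beta}$.

## 3 Spectral Estimators

Let $X=\mathbf 1\mathbf 1^T-Y$. Algorithm 1 of [1] splits the rows into two halves. Up to a common factor, it scores row $i$ by $\hat u_i=X_{i,\cdot}\hat v$, where $\hat v\ge0$ is the leading right singular vector of the other half. A small score indicates a large overlap. Computing $\hat v$ from all rows gives the leading left singular vector used in [3]. We treat both versions.

For $\kappa>1/H$, the regime in which unrelated reads have polynomially small Jaccard similarity, define
$$\bar\alpha=\min_{\mathcal R}(g+\alpha),\qquad \bar\beta=\min_{\mathcal R}(g+\beta),\qquad s_{\rm avg}=\max\{\bar\alpha,\,2\bar\alpha-\bar\beta\}.$$

**Theorem 1.** *Let $\kappa>1/H$.*

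*(a) If $s_{\rm avg}<s<1$, then choosing the largest row average over $\lfloor L^s\rfloor$ hash functions succeeds.*

*(b) Let $s<\min\{s_{\rm avg},1/2\}$ and $1\le m\le L^s$. For each fixed $\zeta\in(0,1)$, either spectral estimator places $S_I$ among its best $\lceil\zeta n\rceil$ reads with probability at most $\zeta+o(1)$.*

With budget $nL^s$, the first round of Algorithm 2 of [1] uses at most $L^s$ hash functions and discards half of the reads. In the range of (b), it therefore discards $S_I$ with probability at least $1/2-o(1)$.

The rest of this section sets up the two lemmas behind the theorem. For a $k$-mer $x=b_1\cdots b_k$, write
$$\pi(x)=\prod_l\pi_{b_l},\qquad p_x=\prod_l\frac{P_{b_lb_l}}{\pi_{b_l}},$$
$$r_x=(L-k+1)\pi(x),\qquad c_x=(\lceil\theta L\rceil-k+1)\pi(x)p_x .$$

Consider a pair $(S_0,S_1)$ that is either *overlapping* or *unrelated*. We compare $(\Gamma_0,\Gamma_1)$ with a **Poisson pair** $(A,B)$. Take independent variables $U_x,V_x\sim\mathrm{Poi}(r_x-c_x)$ and $W_x\sim\mathrm{Poi}(c_x)$, and put
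$$A=\{x:U_x+W_x>0\},\qquad B=\{x:V_x+W_x>0\}.$$
In the unrelated case, replace $c_x$ by 0 in this construction. Each set contains $x$ with probability $a_x=1-e^{-r_x}$. Both contain it with probability $a_x^2$ in the unrelated case and $a_x^2+d_x$ in the overlapping case, where
$$d_x=e^{-2r_x}(e^{c_x}-1).$$
For $F\subseteq\Sigma^k$, let
$$a(F)=\sum_{x\in F}a_x,\qquad q(F)=\sum_{x\in F}a_x^2,\qquad d(F)=\sum_{x\in F}d_x,\qquad N=a(\Sigma^k).$$

Let $F_\tau$ be the set of $k$-mers of type $\tau$. There are $L^{o(1)}$ types, and $\pi(F_\tau)=L^{-\kappa D(\tau\|\pi)+o(1)}$. Since $a_x=\Theta(\min\{1,r_x\})$, we have, uniformly over types and $x\in F_\tau$,
$$p_x=\Theta(L^{-\alpha}),\quad r_x=\Theta(L^{-\beta}),\quad N=L^{\nu+o(1)},\quad \sum_{x\in F_\tau}r_x=NL^{-g+o(1)}.\tag{1}$$

The first lemma says that a short sketch behaves as though every hash function were applied to a fresh Poisson pair. It holds for every $\kappa$, as does the second.

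**Lemma 1.** *Let $m\le L^\gamma$ with $\gamma<\nu/2$. Let $(A_j,B_j)$ be independent Poisson pairs, independent of the hash functions. In both the overlapping and the unrelated case,*
$$(h_j,x_{0,j},x_{1,j})_{j\le m}\quad\text{and}\quad\big(h_j,\ \arg\min_{A_j}h_j,\ \arg\min_{B_j}h_j\big)_{j\le m}$$
*are at total variation distance $o(1)$.*

An empty set is assigned a dummy minimiser that collides with nothing.

**Lemma 2.** *Fix $\epsilon>0$. Suppose that $F\subseteq\Sigma^k$ and $m$ satisfy*
$$L^\epsilon\,N\,\frac{d(F)+q(F)}{d(F)^2}\le m\le N,$$
*and let $J=\{j\le m:x_{0,j}\in F\}$. With probability $1-o(1)$, the index $I$ uniquely maximises $\sum_{j\in J}Y_{i,j}$, and $|J|=O(m\,a(F)/N)$.*

The lemmas are proved in Appendices A and B, and Theorem 1 in Appendix C. The reason for part (b) is that the spectral weight of a column is close to one minus its collision rate. Columns with rates $L^{-0.1}$ and $L^{-0.3}$ receive almost equal weights, although their noise variances differ by a polynomial factor.

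## 4 Optimal budgets under adaptivity

### 4.1 Identifying the overlap from short sketches

The following rule discards all columns except those of one type.

> **Algorithm 1: Counting collisions of one type**
>
> 1. **Input:** a distribution $\tau\in\mathcal R$ and a constant $\epsilon>0$.
> 2. Let $F$ be a type class whose type is within $O(1/k)$ of $\tau$.
> 3. Set $J=\{j\le L^{f(\tau)+g(\tau)+2\epsilon}:x_{0,j}\in F\}$.
> 4. **Return** the $i$ that maximises $\sum_{j\in J}Y_{i,j}$, aborting if the budget is exceeded.

Define
$$s_{\rm elim}=\min_{\mathcal R}(f+g),\qquad s_{\rm ad}(\gamma)=\min\{f(\tau):\tau\in\mathcal R,\ f(\tau)+g(\tau)\le\gamma\},\tag{2}$$
with $\min\emptyset=\infty$.

**Theorem 2.** *Let the budget be $T=nL^s$, with $s>0$.*

*(a) Let the sketch length be $\lfloor L^\gamma\rfloor$, with $0<\gamma<\nu/2$. If $s<s_{\rm ad}(\gamma)$, every adaptive algorithm fails. If $\gamma>s_{\rm elim}$ and $s>s_{\rm ad}(\gamma)$, Algorithm 1 succeeds for suitable $\tau$ and $\epsilon$.*

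*(b) If $s<\min\{s_{\rm elim},\nu/2\}$, every elimination algorithm fails. If $s_{\rm elim}<\min\{s,\nu\}$, some elimination algorithm succeeds.*

*Both converses remain true if examining entry $(i,j)$ reveals the $k$-mer $x_{i,j}$.*

Thus, when $s_{\rm elim}<\nu/2$, it is the exact budget exponent for elimination. It is also the exponent of the shortest sketch from which $I$ can be recovered with any budget.

The converses rest on a statement about a single read, proved in Appendix D.

**Lemma 3.** *Let $m\le L^\gamma$ with $\gamma<\nu/2$, and suppose that*
$$\min\{s,\ \gamma-g(\tau)\}<f(\tau)\quad\text{for all }\tau\in\mathcal R.\tag{3}$$
*Consider a randomised test that knows $(h_j,x_{0,j})_{j\le m}$ and adaptively reads at most $L^s$ of the $x_{1,j}$. Its acceptance probabilities for an overlapping and an unrelated pair differ by $o(1)$, uniformly over such tests.*

*Proof of Theorem 2.* We begin with achievability. Let $\tau\in\mathcal R$, and let $F$ be as in Algorithm 1. On $F$ we have $r_x=O(1)$, so $a_x=\Theta(r_x)$ and $d_x=\Theta(r_xp_x)$. By (1),
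$$a(F)=NL^{-g+o(1)},\quad d(F)=NL^{-g-\alpha+o(1)},\quad q(F)=NL^{-g-\beta+o(1)}.\tag{4}$$
Hence $N(d(F)+q(F))/d(F)^2=L^{f+g+o(1)}$. If $f+g+2\epsilon<\nu$, Lemma 2 shows that Algorithm 1 succeeds using $nL^{f+2\epsilon+o(1)}$ comparisons.

For (a), take $\tau$ attaining $s_{\rm ad}(\gamma)$ and move it slightly towards a minimiser of $f+g$. Since $f+g$ is convex and $\gamma>s_{\rm elim}$, this gives $f+g<\gamma$ while keeping $f<s$. Then take $\epsilon$ small. For (b), take a minimiser of $f+g$, examine all of the first $L^{f+g+2\epsilon}$ columns, and ignore those outside $J$.

For the converses, let $\mathbb P_i$ be the law given $I=i$, and let $\mathbb P_0$ be the law under which all reads are independent. Choose $s'>s$ still below the stated threshold, and put $t=\lfloor L^{s'}\rfloor$.

In case (a), let $G_i$ be the event that the algorithm outputs $i$ or requests more than $t$ entries of row $i$. A test can decide $G_i$ from at most $t$ entries of that row, by generating the other $n-1$ reads itself. By (2), every $\tau\in\mathcal R$ has $f+g>\gamma$ or $f>s'$. So (3) holds with $s'$ in place of $s$, and Lemma 3 gives
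$$\mathbb P_i(G_i)\le\mathbb P_0(G_i)+o(1)\quad\text{uniformly in }i.\tag{5}$$
At most $1+T/t=o(n)$ of the events $G_i$ occur in any run. Averaging (5) over $i$ shows that the success probability is $o(1)$.

In case (b), let $G_i$ be the event that $i\in\mathcal I_t$, or that the algorithm stops before step $t$ and outputs $i$. This event contains the event that the output is $i$, and it involves only the first $t$ hash functions. Since $s'<f+g$ on $\mathcal R$, Lemma 3 applies with both exponents equal to $s'$ and gives (5). As $|\mathcal I_t|\le T/t$, the same averaging completes the proof. ∎

Optimising over $k$ gives a closed form. Consider the equation
$$\phi(s):=\sum_{b\in\Sigma}P_{bb}^{\,1+s}\,\pi_b^{-2s}=1.\tag{6}$$
The function $\phi$ is convex, and $\phi(0)<1$. Assume that $\phi(1/2)>1$. This holds for sufficiently accurate reads, because $\sum_b\sqrt{\pi_b}>1$. Then (6) has a unique root $s^*\in(0,1/2)$.

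**Corollary 1.** *(a) With $\kappa^*=1/\phi'(s^*)$, some elimination algorithm succeeds for every $s>s^*$. For every $\kappa>1/H$ and $s<s^*$, all elimination algorithms fail.*

*(b) Unless $P_{bb}/\pi_b^2$ is the same for all letters, $\inf_{\kappa>1/H}s_{\rm avg}>s^*$.*

The proof is in Appendix E.

### 4.2 Identifying the overlap from long sketches

The polynomial lower bound for adaptive algorithms cannot extend to all sketch lengths.

**Theorem 3.** *Let $\pi$ be uniform on four letters, and suppose $\mu:=\sum_bP_{bb}>1/4$. Take $k=\lceil\log_4(L\log^2L)\rceil$. Some adaptive algorithm with sketch length $L\log^{O(1)}L$ succeeds with budget $n\log^{O(1)}L$.*

The algorithm, given in Appendix F, uses ordinary random hash functions and sees only collision bits from the candidate reads. It relies on the fact that a collision also certifies the absence of every $k$-mer with a smaller hash value. With a long sketch, this lets it test any $k$-mer for membership in a read, and then spell out a short piece of that read.

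## 5 Examples

**Uniform letters:** Let $\pi$ be uniform on four letters and $P_{bb}=\mu/4$, with $2^{-2/3}<\mu<1$. Then
$$s^*=\frac{\log(1/\mu)}{\log(4\mu)},$$
and row averages attain this exponent at $\kappa^*$. Here $f$ does not depend on $\tau$, and identity (11) in Appendix E gives $f\ge s^*$ for every $\kappa$. So MHAP has the optimal exponent among elimination algorithms, and among adaptive algorithms with $\gamma<1/2$. Theorem 3 lowers the exponent to zero.

**Skewed letters:** Let $\pi_A=\pi_T=0.4$, $\pi_C=\pi_G=0.1$ and $P_{bb}=0.75\,\pi_b$. One such symmetric $P$ has $P_{AT}=0.08$, $P_{CG}=0.005$ and all other off-diagonal entries equal to $0.01$. Evaluating the formulas gives the following rounded values. The first two rows are optimised over $\kappa>1/H$.

| Method | $\kappa$ | Budget exponent |
|---|---|---|
| Row averages, and lower bound for spectral methods | 1.264 | 0.364 |
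| Optimal elimination algorithm | 0.990 | 0.301 |
| Optimal adaptive algorithm at $\gamma=0.34$ and this $\kappa$ | 0.840 | 0.242 |

## 6 Discussion

Skew in the $k$-mer distribution, which motivated [1] and [3], is worth a polynomial factor in the read length. Spectral weights capture none of this factor in the range of Theorem 1. Algorithm 1 captures all of it in the range of Theorem 2. Unlike the spectral estimators, it uses $P$ and the letters of the reference min-hashes. The converses grant this information to every algorithm.

The exponents do not resolve factors of $L^{o(1)}$, so they are consistent with the savings measured in [1]. At $L=10^4$, the first and last exponents in the table differ by a factor of about three in budget. We make no empirical claim.

We have not determined the optimal budget for $\nu/2\le\gamma<1$. Insertions, deletions, long repeats and non-uniform hash families are also outside our results.

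## References

[1] G. M. Kamath, T. Z. Baharav, I. Shomorony. Adaptive learning of rank-one models for efficient pairwise sequence alignment. *NeurIPS*, 2020. arXiv:2011.04832.

[2] K. Berlin et al. Assembling large genomes with single-molecule sequencing and locality-sensitive hashing. *Nature Biotechnology* 33, 2015.

[3] T. Z. Baharav, G. M. Kamath, D. N. Tse, I. Shomorony. Spectral Jaccard similarity: a new approach to estimating pairwise sequence alignments. *Patterns* 1, 2020.

[4] I. Shomorony, G. M. Kamath. Sketching and sequence alignment: a rate-distortion perspective. arXiv:2107.04202, 2021.

[5] A. S. Motahari, G. Bresler, D. N. C. Tse. Information theory of DNA shotgun sequencing. *IEEE Trans. Inf. Theory* 59, 2013.

[6] N. Luria, N. Weinberger. Optimal overlap detection of shotgun reads. arXiv:2502.13813, 2025.

[7] R. Pagh, M. Stöckel, D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.

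[8] O. Chum, J. Philbin, A. Zisserman. Near duplicate image detection: min-hash and tf-idf weighting. *BMVC*, 2008.

[9] S. Koren et al. Canu: scalable and accurate long-read assembly via adaptive $k$-mer weighting and repeat separation. *Genome Research* 27, 2017.

[10] S. McCauley, J. W. Mikkelsen, R. Pagh. Set similarity search for skewed data. *PODS*, 2018.

[11] S. Karlin, S. F. Altschul. Methods for assessing the statistical significance of molecular sequence features by using general scoring schemes. *PNAS* 87, 1990.

[12] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inf. Theory* 56, 2010.

[13] R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 1989.

[14] R. Arratia, L. Gordon, M. S. Waterman. The Erdős–Rényi law in distribution, for coin tossing and sequence matching. *Ann. Statist.* 18, 1990.

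[15] R. A. Lippert, H. Huang, M. S. Waterman. Distributional regimes for the number of $k$-word matches between two random sequences. *PNAS* 99, 2002.

[16] S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.

[17] S. S. Skiena, G. Sundaram. Reconstructing strings from substrings. *J. Comput. Biol.* 2, 1995.

[18] N. Alon, J. H. Spencer. *The Probabilistic Method*, 3rd ed. Wiley, 2008.

[19] Y. Yu, T. Wang, R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 2015.

# Appendices

Throughout, $\Lambda=\log^3L$. An event is *very likely* if its probability is $1-L^{-\omega(1)}$. The intersection of polynomially many such events, with uniform bounds, is again very likely.

Call $x$ *light* if $r_x\le\Lambda$, and *heavy* otherwise. A read misses a heavy $x$ with probability at most $(1-\pi(x))^{\lfloor L/k\rfloor}\le e^{-\Lambda/(2k)}$. A Poisson set misses it with probability at most $e^{-\Lambda}$. Since there are $L^{O(1)}$ $k$-mers, each of these sets very likely contains all heavy $k$-mers.

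Because $P_{bb}<\pi_b$, the number $\max_xp_x$ is polynomially small. Also $c_x\le r_xp_x$. For large $L$, therefore,
$$d_x\le2r_xp_xe^{-2r_x}\quad(x\text{ light}),\qquad d_x\le e^{-\Lambda}\quad(x\text{ heavy}).\tag{7}$$

## A Proof of Lemma 1

The next two lemmas hold for both overlapping and unrelated pairs. They use only $k=\Theta(\log L)$.

**Lemma 4.** *For a set $C$ of light $k$-mers, let $\delta(C)$ be the total variation distance between $(\Gamma_0\cap C,\Gamma_1\cap C)$ and $(A\cap C,B\cap C)$.*

*(a) $\sum_{x\text{ light}}\delta(\{x\})=O(k\Lambda)$.*

*(b) If $C$ contains each light $k$-mer independently with probability $\rho$, then $\mathbb E\,\delta(C)=O\big(k\Lambda(\rho+\rho^2N)\big)$.*

*Proof.* We use the following form of [13, Theorem 2]. Suppose each indicator in a finite family is independent of all the indicators outside its neighbourhood, taken jointly. Let $b_1$ be the sum of products of means over ordered pairs of neighbours, including equal pairs. Let $b_2$ be the sum of means of products over ordered pairs of distinct neighbours. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means.

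Place the two reads on a line so that paired letters share a position. Unrelated reads occupy disjoint intervals. Different positions are then independent.

For a position $u$, a $k$-mer $x\in C$ and a nonempty $O\subseteq\{0,1\}$, take the indicator that the reads spelling $x$ on $[u,u+k)$ are exactly those in $O$. Two indicators are neighbours if their positions differ by less than $k$. Summing the approximating Poisson variables over $u$ gives $U_x$, $V_x$ and $W_x$.

Let $E_{u,x}$ be the event that at least one read spells $x$ at $u$. The three choices of $O$ partition this event. Hence $\delta(C)\le4\sum_{x,x'\in C}\psi(x,x')$, where
$$\psi(x,x')=\sum_{|u-u'|<k}\Big[\mathbb P(E_{u,x})\mathbb P(E_{u',x'})+\mathbb 1\{(u,x)\ne(u',x')\}\,\mathbb P(E_{u,x}\cap E_{u',x'})\Big].$$
Both claims follow from two bounds, with sums over light $k$-mers:
$$\sum_{x,x'}\psi(x,x')=O(k\Lambda N),\qquad\sum_x\psi(x,x)=O(k\Lambda).$$

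At most two $k$-mers are spelled at any $u'$. So the first sum is $O(k)\sum_{x\text{ light}}r_x=O(k\Lambda N)$.

For the second sum, note that $\pi(x)=O(\Lambda/L)$ for light $x$. The product terms contribute $O(kL)\sum_{x\text{ light}}\pi(x)^2=O(k\Lambda)$.

For the remaining terms, fix $u'=u+w$ with $1\le w<k$. Fix reads $S$ and $S'$, possibly equal, that cover the windows at $u$ and $u'$ respectively. Given that $S'$ spells $x=b_1\cdots b_k$ at $u'$, the probability that $S$ spells $x$ at $u$ is
$$\prod_{l\le w}\pi_{b_l}\prod_{l>w}Q(b_l\mid b_{l-w}).$$
Here $Q$ is the law of a letter of $S$ given the letter of $S'$ at the same position. These products sum to 1 over $x\in\Sigma^k$. Thus the probability that both windows spell the same light $k$-mer is $O(\Lambda/L)$. There are $O(kL)$ choices of windows and reads, which gives the second bound. ∎

**Lemma 5.** *Let $F\subseteq\Sigma^k$ be deterministic. Let $Z$ be one of $|\Gamma_0\cap F|$, $|\Gamma_0\cap\Gamma_1\cap F|$ and $|\Gamma_0\cup\Gamma_1|$. Let $\bar Z$ be the mean of the corresponding count for $(A,B)$. Very likely,*
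$$|Z-\bar Z|\le\Lambda^2\big(1+\sqrt{\bar Z}\big).$$

*Proof.* Lemma 4(a) and the estimate for heavy $k$-mers give $|\mathbb EZ-\bar Z|=O(k\Lambda)$.

Changing one position on the line changes $Z$ by at most $2k$. For an integer $z$, the event $Z\ge z$ can be certified by at most $2kz$ positions. For such a function of independent variables, Talagrand's inequality [18, Theorem 7.7.1] gives
$$\mathbb P\big(Z\le z-2kw\sqrt{2kz}\big)\,\mathbb P(Z\ge z)\le e^{-w^2/4}.$$

Take $w=\log L$, and let $z_0$ be an integer median of $Z$. Apply the inequality with $z=z_0$ if $z_0>0$. Apply it also with the least positive integer $z$ for which $z-2kw\sqrt{2kz}\ge z_0$. Together these show that, very likely, $|Z-z_0|=O\big((1+\sqrt{z_0})\log^5L\big)$.

Since $Z\le2L$, the same bound holds for $|\mathbb EZ-z_0|$. Markov's inequality gives $z_0\le2\mathbb EZ$. More precisely, the deviation above is $O(\sqrt{z_0}\log^{5/2}L+\log^5L)$, so substituting $z_0\le 2\bar Z+O(k\Lambda)$ proves the claim. ∎

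*Proof of Lemma 1.* Let $C_j=\{x:h_j(x)\le\Lambda/N\}$, and let $C_j^\circ$ be its light part.

Each read set and each Poisson set very likely has at least $N/2$ elements, by Lemma 5 and the Chernoff bound respectively. A set of that size, independent of $h_j$, misses $C_j$ with probability at most $e^{-\Lambda/2}$. It also very likely contains all heavy $k$-mers. So, very likely, its minimiser under $h_j$ is a fixed function of $h_j$ and its intersection with $C_j^\circ$.

The union of the $C_j^\circ$ contains each light $k$-mer independently, with probability $\rho\le m\Lambda/N$. By Lemma 4(b), replacing $(\Gamma_0,\Gamma_1)$ by a single Poisson pair $(A,B)$ costs $O(k\Lambda^3m^2/N)=o(1)$ in total variation.

It remains to pass to independent copies. For each $x$, let the first $j$ with $x\in C_j^\circ$ copy the memberships of $x$ from $(A,B)$ into $(A_j,B_j)$. Draw all other memberships afresh. Given the hash functions, the pairs $(A_j,B_j)$ are independent and have the required law.

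They agree with $(A,B)$ on their respective sets $C_j^\circ$ unless some $x\in C_j\cap C_{j'}$, with $j<j'$, belongs to $A$, $B$, $A_{j'}$ or $B_{j'}$. This has probability at most $m^2(\Lambda/N)^2\cdot4N=o(1)$. ∎

## B Proof of Lemma 2

Write $d=d(F)$ and $q=q(F)$, so that $d+q\le a(F)\le N$. The hypothesis gives $d^2\ge L^\epsilon(d+q)$. Hence $d\ge L^\epsilon$ and $\Lambda^2(1+\sqrt{d+q})=o(d)$.

Given the reads, the count $\sum_{j\in J}Y_{i,j}$ is binomial with $m$ trials and success probability
$$\frac{|\Gamma_0\cap\Gamma_i\cap F|}{|\Gamma_0\cup\Gamma_i|}.$$

Let $N'=\sum_x(1-e^{-2r_x})\in[N,2N]$ and $\eta=2\Lambda^2/\sqrt N$. By Lemma 5, very likely the following hold for all $i$.

- For $i\ne I$, the numerator is $q+o(d)$ and the denominator is at least $(1-\eta)N'$.
- For $i=I$, the numerator is $q+d+o(d)$ and the denominator is at most $(1+\eta)N'$. This uses $d_x\ge0$.

Moreover, $\eta(d+q)\le2\Lambda^2\sqrt{d+q}=o(d)$. The success probability is therefore at most $(q+d/4)/N'$ for $i\ne I$, and at least $(q+3d/4)/N'$ for $i=I$.

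By the Chernoff bound, a count falls on the wrong side of $m(q+d/2)/N'$ with probability
$$\exp\Big(-\Omega\Big(\frac{md^2}{N(d+q)}\Big)\Big)\le\exp(-\Omega(L^\epsilon)).$$
A union bound over the reads proves the first claim.

Given the reads, $|J|$ is binomial with success probability $|\Gamma_0\cap F|/|\Gamma_0|$. By Lemma 5, this is very likely $(1+o(1))a(F)/N$. Since $m\,a(F)/N\ge md/N\ge L^\epsilon$, the Chernoff bound proves the second claim. ∎

## C Proof of Theorem 1

Here $\nu=1$, $g=\kappa D(\cdot\|\pi)$ and $\beta(\pi)=\kappa H-1>0$. In particular, $\bar\beta>0$. We claim that
$$d(\Sigma^k)=NL^{-\bar\alpha+o(1)},\qquad q(\Sigma^k)=NL^{-\bar\beta+o(1)},\qquad q(\{x:r_x\le\tfrac14\})=NL^{-\bar\beta+o(1)}.\tag{8}$$

The lower bounds follow from (4). For the third, first move the optimal type slightly towards $\pi$, so that $\beta>0$.

The upper bound on $d$ follows from (1) and (7), because light types satisfy $\beta\ge-o(1)$. For $q$, a type in $\mathcal R$ contributes $NL^{-g-\beta+o(1)}$. A type with $\beta<0$ contributes at most $NL^{-g+o(1)}$. Moving it towards $\pi$ until $\beta=0$ can only decrease $g$, so it has $g\ge\bar\beta$. This proves (8).

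Part (a) is now Lemma 2 with $F=\Sigma^k$.

For (b), let $G_i$ be the event that read $i$ is among the selected $\lceil\zeta n\rceil$. Since $\sum_i\mathbb P_0(G_i)=\lceil\zeta n\rceil$, it suffices to prove (5). By passing to subsequences, we may assume $m=L^{s'+o(1)}$ with $0\le s'\le s$. None of the estimates below depends on $i$.

Use Lemma 1 to replace the sketches of $S_0$ and $S_i$ by minimisers of independent Poisson pairs. Leave the other reads unchanged. Let $\mathcal G$ consist of the hash functions, the sets $A_j$, the other reads and the split of the rows. Its law is the same under both hypotheses. Given $\mathcal G$, the entries $Y_{i,j}$ are independent. Write $y_j$ for their means in the unrelated case and $y_j'$ in the overlapping case.

**The signal.** Given $\mathcal G$, the entry $Y_{i,j}$ depends only on the membership in $B_j$ of those $x$ with $h_j(x)<\min_{A_j\setminus\{x\}}h_j$. For fixed $x$, this event is independent of whether $x\in A_j$, and its probability is
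$$\mathbb E\frac1{1+|A_j\setminus\{x\}|}=O(1/N).$$

The two hypotheses give conditional probabilities for $x\in B_j$ that differ by $d_x/a_x$ if $x\in A_j$, and by $d_x/(1-a_x)$ otherwise. The mean absolute difference is $2d_x$. Coupling these memberships gives $\mathbb E|y_j'-y_j|=O(d(\Sigma^k)/N)$. By (8) and Markov's inequality, with probability $1-o(1)$,
$$\sum_j|y_j'-y_j|\le L^{s'-\bar\alpha+o(1)}.\tag{9}$$

If $s'<\bar\alpha$, the two laws of row $i$ are at total variation distance $o(1)$, and (5) follows. Otherwise $s'<s_{\rm avg}$ forces $\bar\beta<\bar\alpha\le s'<2\bar\alpha-\bar\beta$, which we now assume.

**The noise.** Let $J=\{j:r_{x_{0,j}}\le1/4\}$. On $J$ we have $y_j\le1/4$. For an unrelated Poisson pair, Jensen's inequality and (8) give
$$\mathbb E\big[y_j\mathbb 1\{j\in J\}\big]=\sum_{x:\,r_x\le1/4}a_x^2\,\mathbb E\frac1{1+|(A\cup B)\setminus\{x\}|}\ge L^{-\bar\beta-o(1)}.$$
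The variables $y_j\mathbb 1\{j\in J\}$ are independent and lie in $[0,1]$. So, very likely,
$$\sum_{j\in J}y_j(1-y_j)\ge L^{s'-\bar\beta-o(1)}.\tag{10}$$

**The weights.** We use the Davis–Kahan bound in the following form [19]. If a symmetric matrix has gap $\Delta$ between its two largest eigenvalues, a symmetric perturbation of operator norm $\delta$ moves its suitably signed unit leading eigenvector by at most $2^{3/2}\delta/\Delta$.

Normalise right singular vectors to have length $\sqrt m$. Let $R$ be either half of the rows, or all rows, with row $i$ removed. Each entry of $Y_R$ has mean at most $\mathbb E\min\{1,r_{x_{0,j}}\}=O(q(\Sigma^k)/N)=o(1)$. Thus, with probability $1-o(1)$,
$$\|Y_R\|_{\rm op}\le\|Y_R\|_F=o\big(\sqrt{|R|m}\big).$$

On this event, $X_R$ has singular values $\sigma_1\sim\sqrt{|R|m}$ and $\sigma_2=o(\sigma_1)$. Its unit leading left singular vector $z$ is within $o(1)$ of $\mathbf 1/\sqrt{|R|}$. Since $\hat v=\sqrt m\,X_R^Tz/\sigma_1$, each $\hat v_j$ equals the mean of column $j$ of $X_R$ up to a uniform $o(1)$.

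By Hoeffding's inequality over the independent reads, these column means are very likely at least $2/3$ on $J$. Therefore $0\le\hat v_j\le2$ for all $j$, and $\hat v_j\ge1/2$ on $J$.

Restoring row $i$ changes $X_R^TX_R$ by at most $m$ in operator norm, while the eigenvalue gap is $\Omega(nm)$. So $\hat v$ moves by $O(\sqrt m/n)$, and every score moves by $O(m/n)=o(1)$.

**The rank of read $i$.** Let $\tilde u$ be the scores obtained by omitting row $i$ from every singular vector computation. Let $\xi$ be the $\lceil\zeta n\rceil$-th smallest of these scores among the other reads. Then $\xi$ is determined by $\mathcal G$, and on the events above,
$$\{\tilde u_i<\xi-1\}\subseteq G_i\subseteq\{\tilde u_i\le\xi+1\}.$$

Given $\mathcal G$, the score $\tilde u_i=\sum_j\hat v_j(1-Y_{i,j})$ is a sum of independent bounded variables. By (10), its variance $V$ in the unrelated case is at least $L^{s'-\bar\beta-o(1)}$, which tends to infinity. By (9), its mean and variance change between the hypotheses by at most $L^{s'-\bar\alpha+o(1)}$. This is $o(\sqrt V)$, because $s'<2\bar\alpha-\bar\beta$.

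By the Berry–Esseen theorem, both conditional distribution functions are uniformly within $o(1)$ of that of a single Gaussian with variance $V$. This Gaussian gives mass $o(1)$ to $[\xi-1,\xi+1]$, and (5) follows. ∎

## D Proof of Lemma 3

By Lemma 1, we may work with independent Poisson pairs. Give the test all the sets $A_j$, and answer query $j$ with $B_j\cap C_j^\circ$. As in Appendix A, this very likely determines the minimiser of $B_j$. The law of $(h_j,A_j)_{j\le m}$ is the same under both hypotheses, and we condition on it.

The memberships in the sets $B_j$ are then independent. In the unrelated case, $x\in B_j$ has probability $a_x$. In the overlapping case, it has probability $a_x+d_x/a_x$ if $x\in A_j$, and $a_x-d_xe^{r_x}$ otherwise.

Fix a light $x$, drop its subscript, and put $\iota=\min\{p,p^2/a\}\ge p^2$. We use (7), the inequality $re^{-r}\le a$, and
$$D\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\big)\le\frac{(a-a')^2}{a'(1-a')}.$$

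- If $x\in A_j$, then $a'=a+\delta$ with $\delta\le2pe^{-r}$, so $1-a'\ge e^{-r}/2$. The divergence is at most $2e^r\min\{\delta,\delta^2/a\}\le8\iota$.
- If $x\notin A_j$, then $a'=a-\delta$ with $\delta\le2rpe^{-r}\le2pa$, so $a'\ge a/2$. The divergence is at most $2e^r\delta^2/a\le8rp^2\le8r\iota$.

The value of $\iota$ depends only on the type. For light types, (1) gives $\iota_\tau=L^{-f(\tau)+o(1)}$. Define
$$Z_{j,\tau}=\sum_{x\in C_j\cap F_\tau}\big(\mathbb 1\{x\in A_j\}+r_x\big).$$
By the chain rule, the conditional divergence between the two laws of the transcript is at most
$$8\sum_{\tau\text{ light}}\iota_\tau\,\min\Big\{L^s\max_jZ_{j,\tau},\ \sum_{j\le m}Z_{j,\tau}\Big\}.$$

Before conditioning, $Z_{j,\tau}$ is a sum of independent terms in $[0,\Lambda+1]$. Its mean is at most $(2\Lambda/N)\sum_{x\in F_\tau}r_x$. This bound equals $L^{-g(\tau)+o(1)}$ by (1), and it is $O(\Lambda^2)$ because the type is light.

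By the Chernoff bound, very likely $Z_{j,\tau}\le\Lambda^3$ for all $j$ and all light $\tau$. By Markov's inequality and a union bound over the $L^{o(1)}$ types, with probability $1-o(1)$ we also have $\sum_jZ_{j,\tau}\le L^{\gamma-g(\tau)+o(1)}$ for all light $\tau$.

Neither event depends on the test. On both, the divergence is at most
$$\max_{\tau\text{ light}}L^{\min\{s,\ \gamma-g(\tau)\}-f(\tau)+o(1)}.$$
Light types satisfy $\beta\ge-o(1)$. By (3), continuity and compactness, the exponent is eventually below a negative constant. Pinsker's inequality completes the proof. ∎

## E Proof of Corollary 1

Let $\tau_b^*=P_{bb}^{1+s^*}\pi_b^{-2s^*}$, which is a distribution by (6). Put
$$\Delta(\tau)=\alpha(\tau)-\beta(\tau)=1-\kappa\sum_b\tau_b\log\frac{P_{bb}}{\pi_b^2}.$$
Then $f=\alpha+\Delta_+$, where $\Delta_+=\max\{\Delta,0\}$. Expanding the definitions gives
$$\kappa D(\tau\|\pi)+f(\tau)=s^*+\kappa D(\tau\|\tau^*)+(\Delta_+-s^*\Delta).\tag{11}$$
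The last term is at least $s^*|\Delta|$, because $s^*<1/2$.

**(a)** By convexity, $\phi'(s^*)=\sum_b\tau_b^*\log(P_{bb}/\pi_b^2)$ is positive. At $\kappa=\kappa^*$ and $\tau=\tau^*$ we have $\Delta=0$. Hence $\beta=\alpha>0$, so $\tau^*\in\mathcal R$. By (11), $f+g=s^*+\nu-1$, which is at most $s^*$ and less than $\nu$. Theorem 2(b) gives achievability.

For $\kappa>1/H$ we have $\nu=1$, and (11) gives $s_{\rm elim}\ge s^*$. Theorem 2(b) gives the converse.

**(b)** Let $\tau$ attain $\bar\alpha$. Since $\bar\beta\le g(\tau)+\beta(\tau)$, we have $\bar\alpha-\bar\beta\ge\Delta(\tau)$. By (11),
$$s_{\rm avg}\ge f(\tau)+g(\tau)\ge s^*+\kappa D(\tau\|\tau^*)+s^*|\Delta(\tau)|.$$

Suppose that $s_{\rm avg}\to s^*$ along a sequence of values $\kappa>1/H$. Then $\tau\to\tau^*$ and $\alpha-\beta\to0$. Since $\alpha\ge H^{-1}\min_b\log(\pi_b/P_{bb})>0$, eventually $\beta(\tau)>0$.

The constraint defining $\mathcal R$ is then inactive. So $\tau$ minimises the convex function $g+\alpha=\kappa\sum_b\tau_b\log(\tau_b/P_{bb})$ over all distributions, which means $\tau_b\propto P_{bb}$. Passing to the limit gives $\tau_b^*\propto P_{bb}$. Hence $P_{bb}/\pi_b^2$ is constant. ∎

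## F Proof of Theorem 3

Take $m=4^k\lceil\log^6L\rceil$. Every $k$-mer has $r_x=\Theta(\log^{-2}L)$. By Lemma 5, very likely $|\Gamma_0\cap\Gamma_i|=\Omega(4^k/\log^4L)$ for all $i$.

**Testing membership.** For $y\in\Sigma^k$, let $J_y$ be the set of $j$ for which $y$ has the smallest value of $h_j$ in all of $\Sigma^k$. Very likely, $|J_y|=\Theta(\log^6L)$ for all $y$.

For $j\in J_y$, the $k$-mers with the second smallest hash value are independent and uniform on $\Sigma^k\setminus\{y\}$. Fix $i$ and $y\notin\Gamma_0$. The probability that none of them lies in $\Gamma_0\cap\Gamma_i$ is $\exp(-\Omega(\log^2L))$. So, very likely, all of the following rules are correct.

- We have $y\in\Gamma_0$ exactly when $x_{0,j}=y$ for $j\in J_y$.
- If $y\in\Gamma_0$, then $y\in\Gamma_i$ exactly when $Y_{i,j}=1$ for $j\in J_y$.
- If $y\notin\Gamma_0$, then $y\in\Gamma_i$ exactly when $Y_{i,j}=0$ for all $j\in J_y$.

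For the last rule, if $y\in\Gamma_i$ then $x_{i,j}=y\ne x_{0,j}$ throughout $J_y$. If $y\notin\Gamma_i$, a second smallest $k$-mer lying in both reads produces a collision.

Thus the algorithm knows $\Gamma_0$ and can test membership in any $\Gamma_i$ with $O(\log^6L)$ comparisons. It suffices to analyse it with exact membership tests.

**The algorithm.** Let $K=\lceil C_0\log L\rceil$ for a large constant $C_0$, and let $\mu'=(\mu+1/4)/2$.

A *walk* in a set $\Gamma$ starts from a $k$-mer of $\Gamma$. It repeatedly appends the letter that makes its last $k$ letters an element of $\Gamma$. It is abandoned if there is no such letter or more than one, and it is *complete* on reaching length $K$.

1. Compute all complete walks in $\Gamma_0$. This needs no comparisons.
2. For each $i$, draw $\lceil\log^3L\rceil$ uniform $k$-mers. Run a walk in $\Gamma_i$ from each one that belongs to $\Gamma_i$.
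3. Output a read having a complete walk that agrees with some complete walk of $\Gamma_0$ in at least $\mu'K$ positions.

This uses $O(\log^4L)$ membership tests per read, so the budget is $O(n\log^{10}L)$.

**Unrelated reads are rejected.** Two distinct windows of length $k-1$ in a uniform string are equal with probability $4^{-(k-1)}$, even if they intersect. So a given window is repeated in its read with probability $O(\log^{-2}L)$.

With probability $1-o(1)$, the last such window of $S_0$ is not repeated. Every complete walk in $\Gamma_0$ is then a substring of $S_0$. To see this, follow an occurrence of its first $k$-mer. The next letter of $S_0$ is always an available extension, and at the end of the read no extension is available.

For $i\ne I$, the walks in $\Gamma_i$ are independent of $S_0$. By Hoeffding's inequality, the probability that any of them agrees with a substring of $S_0$ in at least $\mu'K$ positions is at most
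$$nL\lceil\log^3L\rceil\exp\big(-2K(\mu'-1/4)^2\big).$$
This is $o(1)$ for large $C_0$.

**The overlapping read is accepted.** Call a length-$K$ window in the overlap *good* if two conditions hold. First, the reads agree on at least $\mu'K$ of its positions. Second, in each of the two reads, none of its subwindows of length $k-1$ is repeated.

A given window is good with probability $1-O(K/\log^2L)-o(1)=1-o(1)$. By Markov's inequality, with probability $1-o(1)$ there are at least $\theta L/2$ good windows. They begin with distinct $k$-mers of $S_I$.

Each draw in step 2 hits one of these $k$-mers with probability $\Omega(\log^{-2}L)$, so some draw does with probability $1-o(1)$. The resulting walk spells that window of $S_I$. The corresponding window of $S_0$ is a complete walk in $\Gamma_0$. Hence $S_I$ is accepted. ∎
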